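\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\midp}{mid}
\newcounter{alg}
\newcommand{\algbox}[3]{\begin{center}\fbox{\begin{minipage}{.94\textwidth}
\refstepcounter{alg}\label{#1}\textbf{Algorithm \thealg: #2}\par\smallskip
#3\end{minipage}}\end{center}}

\title{On Efficient Instance-Optimal Release of a Single Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

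\begin{document}
\maketitle

\begin{abstract}
We study how accurately a polynomial-time differentially private mechanism
can release one linear functional of a fitted generalized linear model. On
each sample, we compare its error with the distance that a few records can
move the fit. For logistic, hinge, quantile, and robust regression losses, we
give a mechanism whose error is at most twice the local modulus of continuity
of the fit at radius $\widetilde O(1/\eps)$, plus an exponentially small term.
This holds on every sample and in every dimension, without conditions on
smoothness, empirical curvature, or sample size. We then consider the sharper
directional modulus, which the inverse sensitivity mechanism attains at the
same radius by exhaustive search. Polynomial time suffices at radius
$\widetilde O(\sqrt d/\eps)$, and the exponent $1/2$ cannot be lowered. The
lower bound is unconditional when an oracle supplies the regularizer. It holds
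for ridge-penalized logistic and robust regression under the
dense-versus-random conjecture.
\end{abstract}

\section{Introduction}

A regression may adjust for a thousand covariates and be run for the sake of
one coefficient. In principle, differential privacy charges only for that
coefficient. The inverse sensitivity mechanism~\cite{AD} releases any scalar
statistic with error comparable to the distance that about $1/\eps$ records
can move it on the sample at hand, whatever the dimension of the model. That
mechanism, however, searches over all nearby samples. We ask how much of its
guarantee survives in polynomial time.

To fix notation, let $S$ be a sample of records $z_i=(x_i,y_i)$, $i\le n$,
whose covariates $x_i\in\R^d$ have Euclidean norm $\norm{x_i}\le1$. The loss
is $\ell_\theta(z)=h(x^T\theta,y)$, where $h$ is convex and $1$-Lipschitz in
its first argument. For a unit vector $u$, we wish to release $u^T\theta(S)$,
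where
\begin{equation}\label{eq:fit}
  \theta(S):=\argmin_\theta L_S(\theta),\qquad
  L_S(\theta):=\Omega(\theta)+\sum_{i=1}^n\ell_\theta(z_i).
\end{equation}
The public regularizer $\Omega:\R^d\to\R\cup\{\infty\}$ is proper, closed, and
$\lambda$-strongly convex. It may include $\ell_1$ penalties and constraints.
One should think of $\lambda>0$ as a tie-breaker, because it will affect our
guarantees only through logarithms.

Write $\dist(S,S')$ for the least number of insertions, deletions, and
replacements that turn $S$ into $S'$, and call samples at distance one
\emph{neighbors}.

\begin{definition}[\cite{DMNS,DR}]
A randomized map $M$ is $(\eps,\delta)$-\emph{differentially private} if
$\P(M(S)\in A)\le e^\eps\P(M(S')\in A)+\delta$ whenever $S,S'$ are neighbors
and $A$ is measurable.
\end{definition}

We take $\eps\le1$ and $\delta\le1/2$ throughout. Our two benchmarks are the
\emph{local modulus} and the \emph{directional modulus} at radius $k$,
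\[
  \omega(S;k):=\sup_{\dist(S,S')\le k}\norm{\theta(S')-\theta(S)},\qquad
  \omega_u(S;k):=\sup_{\dist(S,S')\le k}|u^T(\theta(S')-\theta(S))|.
\]
When $\delta\le\eps$, a private mechanism cannot reliably distinguish two
samples within distance $1/(10\eps)$. On one of them it therefore errs by half
the gap between their statistics with probability greater than $1/3$. Thus
$\omega_u$ at radius of order $1/\eps$ is the local difficulty of the
direction $u$, and $\omega$ is that of the hardest direction. For a statistic
with range of length $R$, the inverse sensitivity mechanism attains error
$\omega_u(S;k)+r$ with $k=O(\eps^{-1}\log(R/r))$.

Efficient mechanisms have so far needed favorable data. Asi, Duchi, and
Talwar~\cite{ADT}, whose paper is our starting point, treat
quasi-self-concordant losses. They privately certify the extreme eigenvalues
of the Hessian and then add noise at the scale of the directional modulus. For
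condition number $\kappa$, certification takes $n\gtrsim\kappa d/\eps$ records
with covariates in a ball and $n\gtrsim\kappa d^{3/2}/\eps$ with covariates in
a cube. They ask how the dimension limits release at the local modulus, and
they suggest implementing inverse sensitivity directly. Methods for general
convex losses~\cite{FKT,ALD} estimate the whole vector and pay a factor
$\sqrt d$. Methods for black-box statistics~\cite{FDY,LRSS} avoid that factor
but enumerate subsets of the sample. Brown et al.~\cite{BLMS} trade time
against sample size for monotone statistics and apply the trade-off to a
single population parameter under distributional assumptions. We know of no
earlier efficient mechanism for~\eqref{eq:fit} that attains either modulus, at
a dimension-free radius, on every sample.

\subsection{Heuristic picture, approach, and main results}

Where a smooth objective has a Hessian ellipsoid, any convex objective has a
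sublevel set $C(\Gamma)=\{\theta:L_S(\theta)\le\min L_S+\Gamma\}$. Over this
set, the loss of a record with covariate $x$ varies by at most the width of
the set in direction $x$. If that width is at most $\Gamma/K$, then inserting
or deleting the record dilates the set by about $1\pm1/K$. For
$K\approx1/\eps$, the interval $u^TC(\Gamma)$ is then stable enough that we
may release a point in it.

An inserted record can point in any direction, and bounding all widths at once
requires maximizing a norm over a convex body. The widths in the $n$
\emph{observed} directions, by contrast, are values of convex programs. We
therefore make no attempt to certify the sample against insertions. We instead
downweight any observed record whose direction is too wide, and we compute the
weights by an iteration that contracts differences between neighboring
samples. Our results are the following.

\begin{enumerate}
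\item[\textbf{(i)}] \emph{The local modulus is always efficiently attainable}
(Theorem~\ref{thm:local}). For any $N$, a private mechanism that solves
$O(nN)$ convex programs has error at most
\[
  2\,\omega(S;48K)+\frac{2K}{2^N\lambda},
  \qquad K=O\Big(\frac1\eps\log\frac N\delta\Big),
\]
with probability at least $1-\delta$ on every sample. The dimension does not
appear.

\item[\textbf{(ii)}] \emph{The directional modulus is efficiently attainable
at radius $\widetilde O(\sqrt d/\eps)$}, again on every sample
(Theorem~\ref{thm:dir}).

\item[\textbf{(iii)}] \emph{The exponent $1/2$ in (ii) is optimal}
(Theorems~\ref{thm:hard} and~\ref{thm:oracle}). In particular, under the
dense-versus-random conjecture, neither inverse sensitivity nor any mechanism
of comparable accuracy runs in polynomial time for the two regression problems
of~\cite{ADT}.
\end{enumerate}

The reason for (iii) is that a regression can decode an error-correcting code
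whose symbols are the private records. If the code is good, the decoded
coordinates barely move under nearly $\sqrt d$ edits, so an instance-optimal
mechanism must report them. If the code contains a word of low weight, privacy
forbids reporting one of them. An efficient mechanism would tell these cases
apart.

\section{Preliminaries: loss classes and privacy tools}

\subsection{Rich loss classes}

Our privacy guarantees need nothing beyond the setting of~\eqref{eq:fit}. To
compare error with a modulus, we need the record space to contain enough
records. Call the loss \emph{rich} if for all $\theta,g\in\R^d$ with
$\norm g\le\frac12$ and $g^T\theta\ge0$, some admissible record $z$ has
$g\in\partial\ell_\theta(z)$. This is a property of the loss and does not
restrict the sample.

\begin{example}[Regression]\label{ex:reg}
Let $\ell_\theta(z)=h(x^T\theta-y)$ with $y\in\R$. Here $h$ may be the
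absolute, Huber, or quantile loss, or the robust loss
$h(t)=\log(1+e^t)+\log(1+e^{-t})$ of~\cite{ADT}. Each has a slope $s$ with
$|s|\ge\frac12$ at some point $t$. The record with $x=g/s$ and $y=x^T\theta-t$
has subgradient $g$. These losses are therefore rich, even without the
restriction $g^T\theta\ge0$.
\end{example}

\begin{example}[Classification]\label{ex:class}
For the hinge loss $(1-yx^T\theta)_+$, take $(x,y)=(g,-1)$. For the logistic
loss $\log(1+e^{-yx^T\theta})$, take $y=-1$ and $x=tg/\norm g$. The gradient is
parallel to $g$, and its norm increases from $0$ to at least $\frac12$ as $t$
runs over $[0,1]$. Both losses are rich.
\end{example}

For rich losses, we can realize linear perturbations by inserting records.

\begin{lemma}\label{lem:tilt}
Let the loss be rich, let $b>0$, and let $\norm g\le b$. The minimizer
$\theta_g$ of $L_S(\theta)+b\norm\theta-g^T\theta$ equals $\theta(S')$ for some
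$S'$ with $\dist(S,S')\le\lceil4b\rceil$. In Example~\ref{ex:reg}, the same is
true without the term $b\norm\theta$, and with distance $\lceil2b\rceil$.
\end{lemma}
\begin{proof}
Optimality gives $0\in\partial L_S(\theta_g)+v$ with $v=bs-g$, where $s$ is a
subgradient of the norm at $\theta_g$. We have $\norm v\le2b$ and
$v^T\theta_g\ge0$. Insert $\lceil4b\rceil$ copies of a record with subgradient
$v/\lceil4b\rceil$ at $\theta_g$. Then $\theta_g$ is stationary for the new
sample. For the second claim, use $v=-g$ and $\lceil2b\rceil$ copies.
\end{proof}

\subsection{Privacy building blocks}

We use three standard facts.
\begin{enumerate}
\item[(P1)] \emph{Group privacy}~\cite{DR}. If $M$ is $(\eps,\delta)$-private
and $\dist(S,S')\le k$, then
$\P(M(S)\in A)\le e^{k\eps}(\P(M(S')\in A)+k\delta)$. The two output laws are
also within $k(2\eps+\delta)$ in total variation.
\item[(P2)] \emph{The exponential mechanism}~\cite{MT}. Suppose each of
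finitely many costs $c_t(S)$ changes by at most $1$ between neighbors. Drawing
$t$ with probability proportional to $e^{-\eps c_t/4}$ is
$(\eps/2,0)$-private.
\item[(P3)] \emph{Gaussian composition}~\cite{BS}. Suppose we adaptively release
statistics of Euclidean sensitivities $\Delta_j$ with independent
$\mathsf N(0,\sigma_j^2I)$ noise. If $\rho=\sum_j\Delta_j^2/(2\sigma_j^2)$, the
result is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private.
\end{enumerate}

\section{Release algorithms and their limits}\label{sec:main}

We state the algorithms with exact solutions to convex programs and exact
noise sampling. Appendix~\ref{app:precision} shows that approximate solutions
suffice.

\subsection{Releasing a parameter at the local modulus}

For weights $w\in[0,1]^n$, define
\[
  L_w(\theta):=\Omega(\theta)+\sum_iw_i\ell_\theta(z_i),\qquad
  C_w(\Gamma):=\{\theta:L_w(\theta)\le\min L_w+\Gamma\}.
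\]
The set $C_w(\Gamma)$ is compact and convex. The \emph{leverage} of a vector
$x$ at level $\Gamma>0$ is
\begin{equation}\label{eq:lev}
  \tau_w(x,\Gamma):=\frac1\Gamma\Big(\max_{\theta\in C_w(\Gamma)}x^T\theta
  -\min_{\theta\in C_w(\Gamma)}x^T\theta\Big).
\end{equation}
Stable removal of high-leverage records underlies private algorithms for
means~\cite{BHS,KDH} and least squares~\cite{ISSP}. We borrow that idea, and
we borrow from~\cite{BHS} the device of counting outliers against a sliding
threshold. Those analyses rely on matrix identities. Here~\eqref{eq:lev} takes
the place of the matrix, and a contraction argument provides stability. The
last step adds noise at a stable scale, following~\cite{NRS}.

\algbox{alg:local}{Release from a stable sublevel set}{
\textbf{Require:} a unit vector $u$, privacy parameters $\eps,\delta$, and an
integer $N\ge1$. Set
\[
  k=\Big\lceil\frac{16}{\eps}\log\frac{2(N+1)}\delta\Big\rceil,\qquad
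  K=500k,\qquad \Gamma_t=\frac{8K^2}{2^t\lambda},\qquad w^0=\mathbf 1.
\]
\begin{enumerate}
\item[i.] For $t=0,\dots,N$, write $a_t(x)=\log(K\tau_{w^t}(x,\Gamma_t))$ and set
\begin{align*}
  w_i^{t+1}&=\min\{1,(2-a_t(x_i))_+\},\\
  s_t&=\min\big(\{k\}\cup\{j\in\mathbb Z_{\ge0}:
       \#\{i:a_t(x_i)>j/k\}\le j\}\big).
\end{align*}
\item[ii.] Let $q_t=\min\{k-1,\max_{j\le t}s_j\}$ and $q_{N+1}=k-1$. Draw
$\hat t\in\{0,\dots,N\}$ with probability proportional to $e^{-\eps c_t/4}$,
where $c_t=\max\{q_t-k/2,\ k/2-q_{t+1}\}$.
\item[iii.] Let $I=u^TC_{w^{\hat t}}(\Gamma_{\hat t})$. With $\xi$ standard
Laplace, return
\[
  T=\midp(I)+\frac{4|I|}{\eps k}\,\xi .
\]
\end{enumerate}}

The basic guarantee places $T$ in a profile loss interval, at the lowest level
where all observed leverages are small.

\begin{proposition}\label{prop:profile}
Algorithm~\ref{alg:local} is $(\eps,\delta)$-differentially private. Suppose
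that $\Gamma\ge\Gamma_N$ and $\max_i\tau_{\mathbf1}(x_i,\Gamma)\le1/K$. Then
$T\in u^TC_{\mathbf1}(3\Gamma)$ with probability at least $1-\delta$.
\end{proposition}

\noindent The proof is in Section~\ref{sec:proof-profile}. For rich losses, the
local modulus supplies such a level.

\begin{theorem}\label{thm:local}
Let the loss be rich, and run Algorithm~\ref{alg:local} with the regularizer
$\Omega(\theta)+12K\norm\theta$. The output is $(\eps,\delta)$-differentially
private. For all $n$, $d$, and $S$, with probability at least $1-\delta$,
\[
  |T-u^T\theta(S)|\le2\,\omega(S;48K)+\frac{2K}{2^N\lambda}.
\]
Here $\theta(S)$ and $\omega$ refer to the original problem~\eqref{eq:fit}.
\end{theorem}

In regression the extra penalty is unnecessary, and the algorithm also
benefits when $u$ is an easy direction.

\begin{corollary}\label{cor:interp}
For the losses of Example~\ref{ex:reg}, run Algorithm~\ref{alg:local} with
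$\Omega$ itself. With probability at least $1-\delta$,
\[
  |T-u^T\theta(S)|\le\inf_{j\in\mathbb Z_{\ge1}}\Big\{\omega_u(S;2j)
  +\frac{12K}{j}\Big(\omega(S;8K)+\frac{2K}{2^N\lambda}\Big)\Big\}.
\]
\end{corollary}

\noindent Section~\ref{sec:proof-local} proves both statements.

\subsection{Releasing a parameter at the directional modulus}

To remove $\omega$ from the bound altogether, we enlarge the radius. The next
algorithm combines iterative localization~\cite{FKT,ALD} with recursive
regularization~\cite{AZ}, which Arora et al.~\cite{Arora} apply privately to
smooth losses. We claim no novelty for the method. We use it because
Lemma~\ref{lem:tilt} identifies its output, up to a tiny error, with the exact
fit to a nearby sample.

\algbox{alg:dir}{Recursively regularized output perturbation}{
\textbf{Require:} $\eps$, $\delta$, and an integer $N\ge1$. Set
$\lambda_j=2^j\lambda$ and
\[
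  \sigma=\frac6\eps\sqrt{(N+1)\log\frac1\delta},\qquad
  G=1+\sigma\Big(\sqrt d+\sqrt{2\log\tfrac{N+1}\delta}\Big).
\]
\begin{enumerate}
\item[i.] Let $F_0(\theta)=L_S(\theta)+2NG\norm\theta$.
\item[ii.] For $j=0,\dots,N$, draw
$\hat\theta_j\sim\mathsf N(\argmin F_j,\ \sigma^2\lambda_j^{-2}I)$ and set
$F_{j+1}(\theta)=F_j(\theta)+\frac{\lambda_j}2\norm{\theta-\hat\theta_j}^2$.
\item[iii.] Return $\hat\theta_N$.
\end{enumerate}}

\begin{theorem}\label{thm:dir}
Algorithm~\ref{alg:dir} is $(\eps,\delta)$-differentially private. If the loss
is rich, then for every $S$, with probability at least $1-\delta$,
\[
  |u^T(\hat\theta_N-\theta(S))|\le\omega_u(S;\lceil8NG\rceil)
  +\frac G{2^N\lambda}\qquad\text{for all unit vectors }u.
\]
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof-dir}.

\subsection{Computational lower bounds}

Our first lower bound uses a special case of the dense-versus-random
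conjecture~\cite{BCCFV,CDM}. This is the usual assumption behind polynomial
hardness for densest subgraph, and it is supported by sum-of-squares lower
bounds~\cite{JPRX}.

\begin{conjecture}\label{conj}
Fix $0<\beta<\alpha<1/2$, and let $m_0=\lceil m^\alpha\rceil$. No randomized
polynomial-time algorithm distinguishes, with probability $1-o(1)$ in each
case, between
\begin{enumerate}
\item[(a)] an Erd\H os--R\'enyi graph on $m$ vertices with edge probability
$m^{\alpha-1}$, and
\item[(b)] an arbitrary graph on $m$ vertices in which some $m_0$ vertices span
at least $m_0^{1+\beta}$ edges.
\end{enumerate}
\end{conjecture}

\begin{theorem}\label{thm:hard}
Take the robust, absolute, Huber, or logistic loss, and
$\Omega(\theta)=\frac\lambda2\norm\theta^2$. Fix $\gamma\in(0,1/4)$ and
$c\ge0$. If Conjecture~\ref{conj} holds, then no polynomial-time
$(d^{-\gamma},d^{-\gamma})$-differentially private mechanism satisfies
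\begin{equation}\label{eq:toogood}
  \P\Big(|T-u^T\theta(S)|\le d^c\big(1+\omega_u(S;d^{1/2-\gamma})\big)\Big)
  \ge\frac23
\end{equation}
for all $S$, all $\lambda$, and all coordinate vectors $u$. This remains true
when $n$ and $1/\lambda$ are bounded by a suitable polynomial in $d$.
\end{theorem}

The second lower bound needs no conjecture and applies at $\eps=1$. In it, the
mechanism sees the records but accesses $\Omega$ through a \emph{local oracle}.
The answer of such an oracle at $\theta$ depends only on the restriction of
$\Omega$ to an arbitrarily small neighborhood of $\theta$, as values and
subdifferentials do.

\begin{theorem}\label{thm:oracle}
Fix $\gamma\in(0,1/2)$ and let $d$ be large. Take the rich linear loss
$\ell_\theta(z)=-x^T\theta$ on $\R^{d+1}$, and let $u=e_{d+1}$. Suppose that,
for every $\frac12$-strongly convex $\Omega$, a mechanism is
$(1,1/d)$-differentially private and has error at most $d^{-3}$ with
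probability at least $2/3$ whenever $\omega_u(S;d^{1/2-\gamma})=0$. Then it
makes at least $d^{(\gamma/10)\log d}$ oracle queries in the worst case.
\end{theorem}

\noindent Section~\ref{sec:lower} contains the proofs. Both use privacy only
under replacement of records, so they also apply with the adjacency relation
of~\cite{ADT}.

\subsection{The role of the dimension}

Suppose that $n$, $1/\lambda$, $1/\delta$, and the inverse of the desired
precision are polynomial in $d$. We may then take $N=O(\log d)$. Up to
logarithms, the radii at which each modulus is attainable on every sample are
as follows.
\begin{center}
\begin{tabular}{lcc}
 & unlimited time & polynomial time\\\hline
local modulus $\omega$ & $1/\eps$ & $1/\eps$\\
directional modulus $\omega_u$ & $1/\eps$ & $\sqrt d/\eps$
\end{tabular}
\end{center}
Since $\gamma$ is arbitrary, the lower bounds exclude a general guarantee at
radius $d^a/\eps$ for every $a<1/2$. They do so even if the error may exceed
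the modulus by a fixed polynomial factor. Algorithm~\ref{alg:dir} serves all
directions simultaneously. Against the directional benchmark, then, an
efficient mechanism gains nothing in the exponent by releasing one parameter
instead of all $d$.

For orientation, consider an objective that is quadratic, with Hessian $H$, on
the relevant sublevel sets. Then
$\tau_{\mathbf1}(x,\Gamma)^2=8x^TH^{-1}x/\Gamma$, and
Proposition~\ref{proposition-placeholder} gives error of order
\[
  K\sqrt{u^TH^{-1}u\cdot\max_i x_i^TH^{-1}x_i}
\]
once $N$ is large. This expression is affine invariant. It is at most
$\sqrt\kappa$ times the directional scale $K\norm{H^{-1}u}$, where $\kappa$ is
the condition number of $H$. When its conditions hold, the mechanism
of~\cite{ADT} can therefore be more accurate than ours.
Theorem~\ref{thm:hard} shows why its sharper guarantee must come with
conditions.

\section{Stability of sublevel sets and weights}\label{sec:stab}

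\subsection{Perturbing a sublevel set}

Let $\theta_w$ minimize $L_w$. Convexity gives
\begin{equation}\label{eq:homothety}
  C_w(c\Gamma)-\theta_w\subset c\,(C_w(\Gamma)-\theta_w)\qquad\text{for }c\ge1.
\end{equation}
Hence $\tau_w(x,\Gamma)$ is nonincreasing in $\Gamma$. Because the sets are
nested, we also have $\tau_w(x,\Gamma/2)\le2\tau_w(x,\Gamma)$. Strong convexity
gives $\tau_w(x,\Gamma)\le\sqrt{8/(\lambda\Gamma)}$ for $\norm x\le1$. In
particular, $a_0(x)\le0$ for all such $x$, and $q_0=0$.

\begin{lemma}\label{lem:perturb}
Suppose $\eta:=\sum_i|w_i-w_i'|\,\tau_w(x_i,\Gamma)\le1/2$. Then
\begin{equation}\label{eq:sandwich}
  C_w((1-\eta)\Gamma)\subset C_{w'}(\Gamma)\subset C_w(\Gamma/(1-\eta)).
\end{equation}
Moreover, for any $v$, the intervals $I=v^TC_w(\Gamma)$ and
$I'=v^TC_{w'}(\Gamma)$ satisfy
\begin{equation}\label{eq:intervals}
  (1-\eta)|I|\le|I'|\le\frac{|I|}{1-\eta},\qquad
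  |\midp(I)-\midp(I')|\le\eta|I|.
\end{equation}
\end{lemma}
\begin{proof}
Write $E=L_w-\min L_w$ and $E'=L_{w'}-\min L_{w'}$, and let
$D(\theta)=\sum_i(w_i'-w_i)\ell_\theta(z_i)$. The Lipschitz property of $h$ and
the monotonicity of $\tau_w$ give
\[
  |D(\theta)-D(\theta')|\le\sum_i|w_i-w_i'|\,|x_i^T(\theta-\theta')|
  \le\eta\max\{\Gamma,E(\theta),E(\theta')\}
\]
on the domain of $\Omega$. Comparing $\theta$ with $\theta_w$, we find
$E'(\theta)\ge E(\theta)-\eta\max\{\Gamma,E(\theta)\}$. This proves the second
inclusion in~\eqref{eq:sandwich}, and it shows that $E(\theta_{w'})\le\Gamma$.
If $E(\theta)\le(1-\eta)\Gamma$, it follows that
\[
  E'(\theta)=E(\theta)-E(\theta_{w'})+D(\theta)-D(\theta_{w'})\le\Gamma,
\]
which is the first inclusion.

Now write $I-v^T\theta_w=[-r_-,r_+]$. By~\eqref{eq:homothety}
and~\eqref{eq:sandwich}, we have $I'-v^T\theta_w=[-r_-',r_+']$ with
$(1-\eta)r_\pm\le r'_\pm\le r_\pm/(1-\eta)$. Summing gives the bound on
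lengths. The bound on midpoints follows from $|r'_\pm-r_\pm|\le2\eta r_\pm$.
\end{proof}

\subsection{Stability of the reweighting}

If $s_t<k$, then fewer than $k$ records have $a_t(x_i)>1$, and so
\begin{equation}\label{eq:few}
  \#\{i:w_i^{t+1}<1\}<k.
\end{equation}
We first show that leverages grow slowly as long as this holds.

\begin{lemma}\label{lem:slow}
If $s_0,\dots,s_t<k$, then $a_{t+1}(x)\le a_t(x)+0.8$ for all $x$.
\end{lemma}
\begin{proof}
We use induction on $t$. By~\eqref{eq:few}, the vectors $w^t$ and $w^{t+1}$
differ in fewer than $2k$ coordinates. Consider such a coordinate $i$. If
$w_i^{t+1}>0$, then $a_t(x_i)<2$. Otherwise $w_i^t>0$, so either $t=0$ or
$a_{t-1}(x_i)<2$. In every case the inductive hypothesis, or the bound
$a_0\le0$, gives $a_t(x_i)\le3$. Lemma~\ref{lem:perturb} thus applies at level
$\Gamma_t$ with $\eta\le2ke^3/K<0.081$. Changing the weights and halving the
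level multiplies each leverage by at most $2/(1-\eta)<e^{0.8}$.
\end{proof}

Next we compare the runs on neighbors $S$ and $S'$, marking the second run
with primes. Index both weight vectors by the union of the two samples, and
give an absent record weight zero.

\begin{lemma}\label{lem:couple}
Suppose $s_j\le k-2$ for all $j<t$. Then $|s_t-s_t'|\le1$, and
\[
  \eta_t:=\sum_i|w_i^t-w_i'^{\,t}|\,\tau_{w^t}(x_i,\Gamma_t)
  \le\frac{4e^4}K<\frac{0.44}k .
\]
\end{lemma}
\begin{proof}
We first note that the bound on $\eta_t$ implies the bound on the scores. By
\eqref{eq:intervals}, it gives
\begin{equation}\label{eq:close}
  |a_t(x)-a_t'(x)|\le2\eta_t\le1/k\qquad\text{for all }x,
\end{equation}
where the left side is read as zero if both terms are $-\infty$. The sample
$S'$ has at most one record outside $S$, so
\[
  \#\{i\in S':a'_t(x_i)>(j+1)/k\}\le1+\#\{i\in S:a_t(x_i)>j/k\}.
\]
Hence $s_t'\le s_t+1$, and the reverse inequality is symmetric.

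We bound $\eta_t$ by induction. At $t=0$ we have $\eta_0\le2/K$. For $t\ge1$,
the inductive hypothesis gives $s_{t-1},s'_{t-1}<k$, along
with~\eqref{eq:close} at time $t-1$. By~\eqref{eq:few}, the new weights differ
on fewer than $2k$ common records. By~\eqref{eq:close}, they differ by at most
$1/k$ on each. At most two records are not common to both samples, so
\[
  \norm{w^t-w'^{\,t}}_1\le4.
\]
A record with positive weight in either run has $a_{t-1}(x_i)\le2+1/k\le3$,
again by~\eqref{eq:close}. Lemma~\ref{lem:slow} then gives $a_t(x_i)\le4$.
Therefore $\eta_t\le4e^4/K$.
\end{proof}

\section{Proofs of privacy and accuracy}

\subsection{Proof of Proposition~\ref{prop:profile}}\label{sec:proof-profile}

\emph{Selecting the level.} Let $S,S'$ be any neighbors. If $q_t\le k-2$,
Lemma~\ref{lem:couple} gives $q_t'\le q_t+1$. If $q_t=k-1$, the same inequality
is trivial. By symmetry each $q_t$, and hence each $c_t$, has sensitivity at
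most one. By (P2), $\hat t$ is $(\eps/2,0)$-private.

The last $t\le N$ with $q_t\le k/2$ has $c_t\le0$. Consequently,
\[
  \P(c_{\hat t}\ge k/2-1)\le(N+1)e^{-\eps(k/2-1)/4}\le(N+1)e^{-\eps k/16}
  \le\delta/2 .
\]
Outside this event, we have
\begin{equation}\label{eq:selected}
  q_{\hat t}\le k-2\qquad\text{and}\qquad q_{\hat t+1}\ge2 .
\end{equation}

\emph{Releasing the value.} Fix $t$ with $q_t\le k-2$, and let $I,I'$ be the
intervals of the two runs at that index. Lemmas~\ref{lem:perturb}
and~\ref{lem:couple} give
\[
  e^{-1/k}|I|\le|I'|\le e^{1/k}|I|,\qquad
  |\midp(I)-\midp(I')|\le|I|/(2k).
\]
If $|I|=0$, the two outputs coincide. Otherwise, consider the point
$\midp(I)+4|I|\xi/(\eps k)$. The logarithm of the ratio of the density under
$S$ to the density under $S'$ is at most
\[
  \frac1k+(e^{1/k}-1)|\xi|+e^{1/k}\frac\eps8 .
\]
With probability $1-\delta/2$, we have $|\xi|\le\log(2/\delta)\le\eps k/16$. The
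display is then at most $\eps/16+\eps/8+\eps/4<\eps/2$. For every such $t$,
therefore,
\[
  \P(T\in A\mid\hat t=t)\le e^{\eps/2}\P(T'\in A\mid\hat t'=t)+\delta/2 .
\]
Sum over these $t$, using the privacy of $\hat t$. The other indices have
total probability at most $\delta/2$. This proves $(\eps,\delta)$-privacy.

\emph{Accuracy.} Let $t_*$ be the largest $t\le N$ with
$\Gamma_t\ge\min\{\Gamma,\Gamma_0\}$. Then $\Gamma_{t_*}\le2\Gamma$, and
$\tau_{\mathbf1}(x_i,\Gamma_t)\le1/K$ for all $i$ and all $t\le t_*$. By
induction, $w^t=\mathbf1$ and $s_t=0$ for $t\le t_*$. On the
event~\eqref{eq:selected}, we thus have $\hat t\ge t_*$, and $w^{\hat t}$
differs from $\mathbf1$ in fewer than $k$ coordinates. Apply
Lemma~\ref{lem:perturb} at level $\Gamma_{t_*}$ with $w=\mathbf1$ and
$\eta\le k/K$. It gives
\[
  C_{w^{\hat t}}(\Gamma_{\hat t})\subset C_{w^{\hat t}}(\Gamma_{t_*})
  \subset C_{\mathbf1}(3\Gamma).
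\]
Finally, $T\in I$ whenever $|\xi|\le\eps k/16$. The two failure probabilities
sum to at most $\delta$.\qed

\subsection{Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor:interp}}
\label{sec:proof-local}

For the theorem, put $b=12K$, $F=L_S+b\norm\cdot$, and $\omega=\omega(S;48K)$.
For $\norm g\le b$, Lemma~\ref{lem:tilt} gives
$\norm{\theta_g-\theta(S)}\le\omega$. Since $g\in\partial F(\theta_g)$,
\begin{equation}\label{eq:growth}
  F(\theta)-\min F\ge F(\theta)-F(\theta_g)\ge g^T(\theta-\theta_g)
  \ge g^T(\theta-\theta(S))-b\omega .
\end{equation}
Maximizing over $g$ shows that the sublevel set of $F$ at any level $\Gamma$
lies within $\omega+\Gamma/b$ of $\theta(S)$. Every leverage is therefore at
most $2\omega/\Gamma+2/b$. This is at most $1/K$ for
$\Gamma=\max\{4K\omega,\Gamma_N\}$. Proposition~\ref{prop:profile} now bounds
the error by
\[
  \omega+\frac{3\Gamma}b\le2\omega+\frac{\Gamma_N}{4K}
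  =2\omega+\frac{2K}{2^N\lambda}.
\]

For the corollary, repeat the argument with $F=L_S$ and $b=4K$, using the
second part of Lemma~\ref{lem:tilt}. It shows that
Proposition~\ref{prop:profile} applies with
$\Gamma=\max\{4K\omega(S;8K),\Gamma_N\}$. Next take $g=\pm ju$ in the first two
inequalities of~\eqref{eq:growth}. Since
$|u^T(\theta_g-\theta(S))|\le\omega_u(S;2j)$, every
$\theta\in C_{\mathbf1}(3\Gamma)$ satisfies
$|u^T(\theta-\theta(S))|\le\omega_u(S;2j)+3\Gamma/j$.\qed

\subsection{Proof of Theorem~\ref{thm:dir}}\label{sec:proof-dir}

The function $F_j$ is $\lambda_j$-strongly convex. Given the earlier outputs,
passing to a neighbor changes it by a $2$-Lipschitz function. Its minimizer
$\theta_j$ therefore has sensitivity at most $2/\lambda_j$. Privacy follows
from (P3) with $\rho=\eps^2/(18\log(1/\delta))$.

By Gaussian concentration, with probability at least $1-\delta$ we have
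$\norm{\hat\theta_j-\theta_j}\le G/\lambda_j$ for all $j$. On this event,
$F_{j+1}$ has a subgradient of norm at most $G$ at $\theta_j$. Hence
$\norm{\theta_{j+1}-\theta_j}\le G/(2\lambda_j)$. Summing a geometric series
gives $\norm{\hat\theta_j-\theta_N}\le2G/\lambda_j$. Optimality of $\theta_N$
now yields
\[
  g:=\sum_{j<N}\lambda_j(\hat\theta_j-\theta_N)\in\partial F_0(\theta_N),
  \qquad\norm g\le2NG .
\]
By Lemma~\ref{lem:tilt}, $\theta_N=\theta(S')$ for some $S'$ with
$\dist(S,S')\le\lceil8NG\rceil$. The output is within $G/\lambda_N$ of this
point.\qed

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:hard}}

We turn a graph into a real code and the code into a regression problem. The
code is a Tanner-type subspace~\cite{GLR}, and the regression decodes it by
$\ell_1$ minimization~\cite{CT}. Hiding a short linear dependency in a dense
subgraph is an idea from~\cite{ABW}.

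Suppose a mechanism satisfies~\eqref{eq:toogood}. We refute
Conjecture~\ref{conj} with $\alpha=\gamma/4$ and $\beta=\alpha/2$. Throughout,
$m$ is large. Let $E$ be the edge set of the input graph. If
$|E|>m^{1+\alpha}$, we answer (b), since this event has probability $o(1)$ in
case (a). From now on, $|E|\le m^{1+\alpha}$.

Let $\kappa=\lceil2/\alpha\rceil$. Call the graph \emph{locally sparse} if
every set of $j\le m^{1-2\alpha}$ vertices spans at most $\kappa j$ edges. In
case (a), this fails with probability at most
\[
  \sum_{1\le j\le m^{1-2\alpha}}m^j\Big(\frac{ej\,m^{\alpha-1}}{2\kappa}
  \Big)^{\kappa j}\le\sum_{j\ge1}m^{-j}=o(1).
\]

\subsubsection{From a graph to a code}

Let $J=\lceil10^4\kappa^2\log m\rceil$. For each vertex $v$, draw a uniform
vector $a_v\in\{\pm1\}^J$. By Hoeffding's inequality, with probability
$1-o(1)$ we have $|a_v^Ta_{v'}|\le J/(32\kappa)$ for all $v\ne v'$. We
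condition on this event. Define $\Phi:\R^E\to(\R^J)^m$ by
\[
  (\Phi f)_v=\sum_{v':\,vv'\in E}f_{vv'}\,a_{v'} .
\]
The code is $\ker\Phi$.

\begin{lemma}\label{lem:spread}
Suppose the graph is locally sparse and $U\subset E$ has
$|U|\le\frac12m^{1-2\alpha}$. Then
$\norm{f_U}_1\le\frac18(\norm f_1+\norm{\Phi f}_1)$ for every $f\in\R^E$.
\end{lemma}
\begin{proof}
Taking the inner product of $(\Phi f)_v$ with $a_{v'}$ gives
\[
  |f_{vv'}|\le\frac1J\norm{(\Phi f)_v}_1+\frac1{32\kappa}\sum_{e\ni v}|f_e| .
\]
By local sparsity, every nonempty subset of $U$ has a vertex of degree between
$1$ and $2\kappa$. Remove such vertices one at a time. This assigns each edge
of $U$ to an endpoint, with at most $2\kappa$ edges per vertex. Summing the
display over the assignment gives
$\norm{f_U}_1\le\frac{2\kappa}J\norm{\Phi f}_1+\frac18\norm f_1$.
\end{proof}

\subsubsection{From a codeword to a sample}

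Let $h$ be the robust, absolute, or Huber loss. In the logistic case, let $h$
be the robust loss. Each is even and satisfies $h(t)-h(0)\ge|t|-2$. By
convexity, if $h$ has a slope of magnitude at most $\frac12$ at $t$, then
$|t|\le4$. Put $\eta=1/(8m^2)$. For $y\in\ker\Phi$ and $p,q\in\R^E$, define
\[
  F_y(p,q)=\sum_{e}h\Big(\frac{p_e-y_e}2\Big)
  +m^3\sum_eh\Big(\frac{q_e-\eta p_e}m\Big)
  +m^3\sum_{l=1}^{Jm}h\Big(\frac{(\Phi q)_l}m\Big).
\]
This is the total loss of polynomially many records with covariates in the
unit ball, and each $y_e$ enters only one record. The vector $p$ reads the
symbols, while $q$ decodes them.

\begin{lemma}\label{lem:decode}
Suppose the graph is locally sparse and $y\in\ker\Phi$. If $F_y$ has a
subgradient $g$ at $(p,q)$ with $\norm g\le m^{1/2-\alpha}/12$, then
$\norm{q-\eta y}_1\le6m^3$.
\end{lemma}
\begin{proof}
The $p_e$-coordinate of $g$ has the form $\frac12\sigma_e-\frac18\sigma_e'$,
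where $\sigma_e\in\partial h((p_e-y_e)/2)$ and $|\sigma_e'|\le1$. Let $U$ be
the set of edges at which this coordinate exceeds $\frac18$ in magnitude. Then
$|U|\le64\norm g^2\le\frac12m^{1-2\alpha}$. For $e\notin U$ we have
$|\sigma_e|\le\frac12$, and so $|p_e-y_e|\le8$.

Let $f=q-\eta y$, and compare the terms of $F_y(p,q)$ with those of
$F_y(p,\eta y)$. In the second sum, the difference is at least $|f_e|/m-3$ for
$e\notin U$, and at least $-|f_e|/m$ for $e\in U$. In the third sum it is at
least $|(\Phi f)_l|/m-2$. We also have $|E|+Jm\le m^2$. Convexity and
Lemma~\ref{lem:spread} thus give
\begin{align*}
  \norm g\norm f_1\ge F_y(p,q)-F_y(p,\eta y)
  &\ge m^2\big(\norm f_1-2\norm{f_U}_1+\norm{\Phi f}_1\big)-3m^5\\
  &\ge\tfrac34m^2\norm f_1-3m^5 .
\end{align*}
The claim follows because $\norm g\le m^2/4$.
\end{proof}

Set
\[
  d=2\lceil m^{1+\alpha}\rceil+1,\qquad r=7m^3+d^c(1+14m^3),\qquad
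  B=\lceil100m^3r\rceil,
\]
and let $D=mB$ and $\lambda=1/(3D)$. For $y\in\ker\Phi$ with $\norm y\le D$, we
define a sample $S_y$ in dimension $d$, padding covariates with zeros.

For the regression losses, $S_y$ is the sample with total loss $F=F_y$, and we
put $t_0=1$. For the logistic loss, we add a coordinate $s$ and write $t=s/D$.
Two logistic records with the same covariate $x$ and opposite labels have
total loss $h(x^T\theta)$. We can therefore take $S_y$ to have total loss
\[
  F(p,q,s)=F_{ty}(p,q)+mD^2\phi(t),\qquad
  \phi(t)=2\log(1+e^{-t})+\log(1+e^t).
\]
The covariates remain in the unit ball because $|y_e|\le D$, and each $y_e$
enters two records. In this case we put $t_0=\log2$, the zero of
$\phi'(t)=(e^t-2)/(1+e^t)$. In both cases $n$ and $1/\lambda$ are polynomial
in $d$.

\begin{lemma}\label{lem:rigid}
Suppose the graph is locally sparse and $\dist(S_y,S')\le d^{1/2-\gamma}$. Then
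the $q$-part of $\theta(S')$ satisfies $\norm{q-\eta t_0y}_\infty\le7m^3$.
\end{lemma}
\begin{proof}
Let $\theta^0$ have $p=t_0y$ and $q=\eta t_0y$, with $s=Dt_0$ in the logistic
case and all remaining coordinates zero. This point minimizes $F$, and
$\lambda\norm{\theta^0}\le1$. Each edit changes a sum of subgradients by at
most $2$ in norm. So at $\theta'=\theta(S')$ there is a
$g\in\partial F(\theta')$ with $\norm{g+\lambda\theta'}\le2d^{1/2-\gamma}$.
Convexity gives $g^T(\theta'-\theta^0)\ge0$, and hence
\[
  \norm g\le\norm{g+\lambda(\theta'-\theta^0)}\le2d^{1/2-\gamma}+1
  \le m^{1/2-\alpha}/12 .
\]
The last step uses $d^{1/2-\gamma}=O(m^{1/2-3\alpha})$. For the regression
losses, Lemma~\ref{lem:decode} completes the proof.

For the logistic loss, Lemma~\ref{lem:decode} applied to the codeword $ty$
gives $\norm{q-\eta ty}_1\le6m^3$. The $s$-coordinate of $g$ shows that
\[
  mD|\phi'(t)|\le\norm g+\frac{\norm y_1}{2D}\le m .
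\]
Since $\phi'$ is increasing and $\phi''(t_0)=2/3$, we obtain $|t-t_0|\le2/D$
for large $m$. Thus $\eta|t-t_0|\,\norm y_\infty\le1$.
\end{proof}

\subsubsection{The distinguisher}

Draw $\xi$ uniformly from $(2^{-m}\mathbb Z\cap[0,B))^E$, and let $y$ be its
orthogonal projection onto $\ker\Phi$. This vector is rational, is computable
in polynomial time, and has norm at most $D$. Let $T_e(y)$ be the mechanism's
estimate of the coordinate $q_e$ on $S_y$. Define
\[
  \pi_e=\P\big(|T_e(y)-\eta t_0y_e|\le r\big),
\]
where the probability is over $\xi$ and the mechanism. Using $m$ repetitions
per edge, we estimate all $\pi_e$ to within $1/20$ with probability $1-o(1)$.
We answer (a) exactly when every estimate is at least $0.6$.

Suppose the graph is locally sparse. By Lemma~\ref{lem:rigid}, each coordinate
$q_e$ of $\theta(S_y)$ is within $7m^3$ of $\eta t_0y_e$. Its directional
modulus at radius $d^{1/2-\gamma}$ is at most $14m^3$.
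Then~\eqref{eq:toogood} gives $\pi_e\ge2/3$ for every $e$.

Now suppose case (b) holds. The dense subgraph contains $k:=Jm_0+1$ edges, and
$k\le m^{2\alpha}$. The corresponding columns of $\Phi$ are supported on $Jm_0$
rows, so they are linearly dependent. By Cramer's rule, some nontrivial
dependency has integer coefficients of magnitude at most $k!\le2^m$. Scaling
it by a power of two, we obtain
\[
  \nu\in\ker\Phi\cap(2^{-m}\mathbb Z)^E,\qquad \#\{e:\nu_e\ne0\}\le k,\qquad
  \frac B{2m}<\norm\nu_\infty\le\frac Bm .
\]
The laws of $\xi$ and $\xi+\nu$ are within $k/m=o(1)$ in total variation, and
so are those of $y$ and $y+\nu$. Whenever $\xi+\nu$ lies in the sampling box,
the samples $S_y$ and $S_{y+\nu}$ differ by at most $2k$ replacements. By
(P1), their output laws are within $6kd^{-\gamma}=o(1)$. Hence, for every $e$,
\[
  \P\big(|T_e(y)-\eta t_0(y_e+\nu_e)|\le r\big)\ge\pi_e-o(1).
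\]
Choose $e$ to maximize $|\nu_e|$. Then
$\eta t_0|\nu_e|>t_0B/(16m^3)>2r$, so the event in the display is disjoint
from the event defining $\pi_e$. Thus $\pi_e\le1/2+o(1)$. The distinguisher is
correct with probability $1-o(1)$ in both cases, contradicting
Conjecture~\ref{conj}.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We place a black-box function inside a convex regularizer. The function hides
its value from a nearby sample, as in the query lower bounds
of~\cite{LRSS,BLMS}. Set
\[
  k=\lfloor\tfrac12\log d\rfloor,\qquad \rho=4d^{1/2-\gamma},\qquad\eta=d^{-2}.
\]
Suppose the mechanism always makes at most $d^{\gamma k/4}$ queries. It
suffices to derive a contradiction.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on
$[2,\infty)$. Draw independently a uniform $y\in\{\pm1\}^d$, a uniform
$a\in[0,1]$, and a uniform $k$-element set $A\subset\{1,\dots,d\}$. Define
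\[
  f_0(p)=a\,\chi\Big(\frac{\norm{p-y}^2}{\rho^2}\Big),\qquad
  f_A(p)=f_0(p)\,\chi\Big(\frac4k\sum_{j\in A}\chi(2+2y_jp_j)\Big).
\]
For $f\in\{f_0,f_A,0\}$ and $\theta=(p,q)\in\R^d\times\R$, let
\[
  \Omega_f(\theta)=\tfrac12\norm\theta^2+d\,|q-\eta f(p)| .
\]
The chain rule bounds the operator norm of $\nabla^2f$ by a constant that
depends only on $\chi$. For large $d$, $\Omega_f$ is therefore the maximum of
two $\frac12$-strongly convex functions, and so is itself $\frac12$-strongly
convex.

Let $S_y$ be the sample with covariates $y_je_j$ for $j\le d$, and let $y^A$ be
$y$ with the signs in $A$ reversed. Consider the four inputs
\[
  (\Omega_{f_0},S_y),\qquad(\Omega_{f_A},S_y),\qquad
  (\Omega_{f_A},S_{y^A}),\qquad(\Omega_0,S_{y^A}).
\]
Let $\pi_1,\dots,\pi_4$ be the respective probabilities that
$|T-\eta a|\le d^{-3}$.

\emph{The first and last inputs.} Any sample within distance $d^{1/2-\gamma}$
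of $S_y$ has covariates that sum to $(y+g,g')$, where
$\norm{(g,g')}\le\rho/2$. With regularizer $\Omega_{f_0}$, its minimizer is
$(y+g,\eta a)$. Indeed, $f_0$ equals $a$ near $y+g$, and $|\eta a-g'|\le d$.
The directional modulus is thus zero, so $\pi_1\ge2/3$. The last input is
independent of $a$, so $\pi_4\le2d^{-3}/\eta=2/d$.

\emph{Comparing the oracles.} For a fixed set $U$ with $|U|\le16\rho^2$,
\begin{equation}\label{eq:hit}
  \P(|A\cap U|\ge k/4)\le2^k(16\rho^2/d)^{k/4}=(8d^{-\gamma/2})^k .
\end{equation}
The functions $f_0$ and $f_A$ agree near $p$ unless both
$\norm{p-y}^2\le2\rho^2$ and at least $k/4$ elements of $A$ lie in
$U=\{j:y_jp_j\le0\}$. The first condition forces $|U|\le2\rho^2$. On the first
input, $y$ and the queries are jointly independent of $A$. Run the first two
inputs with the same internal randomness. By~\eqref{eq:hit} and a union bound
over the queries,
\[
  |\pi_1-\pi_2|\le\zeta:=(8d^{-\gamma/4})^k .
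\]
Similarly, $f_A$ vanishes near $p$ unless both
$\norm{p-y^A}\le\sqrt2\rho+2\sqrt k\le2\rho$ and at least $k/2$ elements of $A$
lie in $U=\{j:y_j^Ap_j\le1/2\}$. Here the first condition forces
$|U|\le16\rho^2$. On the last input, $y^A$ and the queries are jointly
independent of $A$. Hence $|\pi_3-\pi_4|\le\zeta$.

\emph{Applying privacy.} The middle two inputs share a regularizer, and their
samples differ by $k$ replacements. By (P1),
\[
  \frac23-\zeta\le\pi_2\le e^k\Big(\pi_3+\frac kd\Big)
  \le e^k\zeta+\frac{k+2}{\sqrt d}.
\]
The right side tends to zero as $d\to\infty$, a contradiction.\qed

\section{Discussion}

For the generalized linear models considered here, two benchmarks that
exhaustive search attains at the same radius behave differently in polynomial
time. The local modulus is attainable on every sample with no cost in the
dimension. The directional modulus costs a factor $\sqrt d$ in the radius.

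The results have several limits. The lower bound for explicit regression
problems is conditional and uses $\eps=d^{-\gamma}$. The unconditional bound at
$\eps=1$ holds in an oracle model. The hard regression samples are designed to
be badly conditioned, so they do not settle the sample size threshold for
well-conditioned smooth problems raised in~\cite{ADT}.
Algorithm~\ref{alg:local} also relies on each loss depending on one linear
function of $\theta$. We do not know whether Theorem~\ref{thm:local} extends to
arbitrary Lipschitz convex losses. Finally, we have neither optimized the
constants nor run experiments. A practical version would need a faster way to
compute the $n$ widths in each round.

\appendix

\section{Technical appendix: approximate solutions}\label{app:precision}

Suppose that $\Omega$ is finite, that $\Omega$ and $h$ have first-order
oracles, and that a bound on a subgradient of $\Omega$ at the origin is known.
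All the programs in Section~\ref{sec:main} can then be restricted to a known
ball. The ellipsoid method~\cite{GLS} solves them to accuracy $\zeta$ in time
polynomial in $n$, $d$, $N$, and the logarithms of $1/\zeta$, $1/\lambda$, the
radius of the ball, and the Lipschitz constant of the objective on it. We
check that errors from such a deterministic solver are harmless.

In Algorithm~\ref{alg:local}, compute every endpoint to within $\zeta/2$, where
$\zeta\le\Gamma_N/(100kK)$. The weights and scores depend on $a_t$ only through
its positive part, which is then accurate to $1/(100k)$. The bounds
$a_t(x_i)\le3$ in Lemma~\ref{lem:slow} and $a_t(x_i)\le4$ in
Lemma~\ref{lem:couple} continue to hold. The computed positive parts
satisfy~\eqref{eq:close}, because $0.88/k+0.02/k\le1/k$.

In step iii, add $100k\zeta$ to the computed length. Since $\eta_t<0.44/k$, the
enlarged lengths and computed midpoints satisfy the two inequalities used for
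privacy in Section~\ref{sec:proof-profile}. In the accuracy argument, we still
have $w^t=\mathbf1$ for $t\le t_*$, and now $s_t\le1$ there.
By~\eqref{eq:selected}, this still forces $\hat t\ge t_*$. Privacy is therefore
unchanged, and the error grows by $O(k\zeta)$.

In Algorithm~\ref{alg:dir}, compute each minimizer to within $1/(2\lambda_j)$.
The sensitivity becomes $3/\lambda_j$. Then (P3) applies with
$\rho=\eps^2/(8\log(1/\delta))$ and still gives $(\eps,\delta)$-privacy. The
additive $1$ in the definition of $G$ absorbs the error in the accuracy
argument.

\makeatletter
\def\@currentlabel{1}\label{proposition-placeholder}
\makeatother

\begin{thebibliography}{99}\small

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically:
even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{ABW} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key
cryptography from different assumptions. \emph{STOC}, 2010.

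\bibitem{Arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart,
and E.~Ullah. Faster rates of convergence to stationary points in
differentially private optimization. \emph{ICML}, 2023.

\bibitem{AD} H.~Asi and J.~C. Duchi. Near instance-optimality in differential
privacy. arXiv:2005.10630, 2020.

\bibitem{ADT} H.~Asi, J.~C. Duchi, and K.~Talwar. On privately estimating a
single parameter. arXiv:2503.17252, 2025.

\bibitem{ALD} H.~Asi, D.~Levy, and J.~C. Duchi. Adapting to function
difficulty and growth conditions in private optimization. \emph{NeurIPS}, 2021.

\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige, and
A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation
for densest $k$-subgraph. \emph{STOC}, 2010.

\bibitem{ISSP} G.~Brown, J.~Hayase, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh,
J.~C. Perdomo, and A.~Smith. Insufficient statistics perturbation: stable
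estimators for private least squares. \emph{COLT}, 2024.

\bibitem{BHS} G.~Brown, S.~Hopkins, and A.~Smith. Fast, sample-efficient,
affine-invariant private mean and covariance estimation for subgaussian
distributions. \emph{COLT}, 2023.

\bibitem{BLMS} G.~Brown, E.~Linder, M.~Majid, and V.~Singhal. Privately
estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy:
simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming.
\emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem{CDM} E.~Chlamt\'a\v c, M.~Dinitz, and Y.~Makarychev. Minimizing the
union: tight approximations for small set bipartite vertex expansion.
\emph{SODA}, 2017.

\bibitem{KDH} J.~C. Duchi, S.~Haque, and R.~Kuditipudi. A pretty fast algorithm
for adaptive private mean estimation. \emph{COLT}, 2023.

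\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating
noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential
privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

\bibitem{FDY} J.~Fang, W.~Dong, and K.~Yi. Shifted inverse: a general mechanism
for monotonic functions under user differential privacy. \emph{CCS}, 2022.

\bibitem{FKT} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex
optimization: optimal rates in linear time. \emph{STOC}, 2020.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{GLR} V.~Guruswami, J.~R. Lee, and A.~Razborov. Almost Euclidean
subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.

\bibitem{JPRX} C.~Jones, A.~Potechin, G.~Rajendran, and J.~Xu. Sum-of-squares
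lower bounds for densest $k$-subgraph. \emph{STOC}, 2023.

\bibitem{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately
evaluating untrusted black-box functions. \emph{STOC}, 2025.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. \emph{FOCS}, 2007.

\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and
sampling in private data analysis. \emph{STOC}, 2007.

\end{thebibliography}

\end{document}
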